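# Sharp Decay Rates for the Vanishing Gradient Problem in Stiff Neural Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a stiff differential equation is trained by differentiating through its solver, the gradients of fast modes are governed by the derivative of the stability function $R$. Fronk and Petzold proved that A-stability forces $|R'(z)|\le 1/|\operatorname{Re}z|$, and the Schwarz–Pick lemma halves this constant. We determine the exact slowest decay. On a ray at angle $\delta$ from the imaginary axis it is $1/(e\delta|z|)$, which is $2/(\pi e|z|)$ for real decay rates. The bound holds in geometric mean over every range of stiffness, with an explicit error term, and it is attained at every order of accuracy. It extends to non-normal linear systems with any number of variable steps. For rational schemes of degree $n$ and order $p$, the slowest mean decay over a finite range is $|z|^{-1-1/(2d+1)}$, where $d=n-\lceil p/2\rceil$. Finally, we find the best pointwise bound for every order.

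> Models of chemical and biological systems often contain rates that differ by many orders of magnitude. A training algorithm that starts from a poor estimate of such a rate needs a usable gradient across the whole range between the estimate and the true value. We show how large a gradient a stable solver can maintain across such a range, and how this depends on the cost and accuracy of the solver.

## Introduction

Neural ordinary differential equations [1] are commonly trained by differentiating a numerical solution with respect to the parameters of the vector field. Stiff problems call for A-stable integrators, and their training is known to be difficult [2].

Ref. 3 traced one difficulty to the stability function. Its main theorem gives $|R'(z)|\le1/|\operatorname{Re}z|$ for every consistent A-stable scheme, and $R'(z)=O(|z|^{-2})$ or faster for each fixed rational scheme. It describes these bounds as sharp. However, the example offered for the rate $|z|^{-1}$, namely $1/(1-\beta z)$, has derivative $O(|z|^{-2})$, so the slowest decay was left undetermined. Ref. 4 recently showed that derivative matching and collocation retain useful corrections to the logarithm of a fast rate when the gradient through the solver vanishes.

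The strongest earlier general bound known to us is the Schwarz–Pick inequality $|R'(z)|\le1/(2|\operatorname{Re}z|)$ [5]. Refs. 6 and 7 give related pointwise and supremum estimates in half-planes and strips. These bounds do not use the order or degree of a scheme, and they do not say whether a large derivative can persist as the stiffness varies.

In this work we give sharp forms of the decay rate, the rational estimate and the pointwise bound of Ref. 3. The main new tool is an inequality for the logarithmic integral of the derivative of a bounded analytic function (Lemma 2). Its proof adapts to a strip the reflection and averaging argument for Mahler's inequality on derivatives of polynomials [8].

We also use the continued fraction description of A-stable functions (Lemma 1). This is a form of the Schur–Nevanlinna algorithm, and for rational schemes it is found in Hairer [9] and in Sec. IV.5 of Ref. 10. Combining such a description with the Schwarz–Pick lemma is an idea of Dieudonné [11]. Ref. 12 develops related boundary inequalities.

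## Background

A one-step scheme applied to $\dot y=\lambda y$ gives $y_{j+1}=R(z)y_j$ with $z=h\lambda$. For $p\ge1$, let $\mathcal A_p$ be the set of functions $R$ such that

1. $R$ is analytic on the closed left half-plane,
2. $|R(z)|\le1$ there,
3. $R(z)=e^z+O(z^{p+1})$ as $z\to0$.

The class $\mathcal A_1$ is exactly that of Ref. 3. As there, the coefficients are not required to be real. We write $\mathcal A_{p,n}$ for the rational members of degree at most $n$, which include the stability functions of A-stable $n$-stage Runge–Kutta methods of order $p$. A rational member is L-stable if $R(\infty)=0$.

Throughout, $\xi=-\operatorname{Re}z>0$. We use three classical results.

- **Schwarz–Pick** [5]. If $g$ is analytic and $|g|\le1$ for $\operatorname{Re}z<0$, then $|g'(z)|\le(1-|g(z)|^2)/(2\xi)$, with equality for Möbius maps onto the unit disk. If $s$ is analytic and $|s|\le1$ in the unit disk, then $|s(w)|\ge|s(0)|-|w|$.
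- **Julia–Wolff** [13]. If $\varphi$ is analytic with $\operatorname{Re}\varphi\ge0$ for $\operatorname{Re}u>0$, and $\varphi(u)/u\to c$ as $u\to+\infty$, then $\operatorname{Re}\varphi(u)\ge c\operatorname{Re}u$.
- **Carathéodory** [5]. An analytic function bounded by one in a half-plane is a locally uniform limit of finite Blaschke products.

## Relative Sensitivity of the Linear Test Equation

The sensitivity of one step to the logarithm of the rate is
$$\lambda\frac{\partial y_1}{\partial\lambda}=zR'(z)\,y_0 .$$
This also describes a whole integration. If $R_j\in\mathcal A_p$ and the step fractions $\tau_j>0$ sum to one, then $\prod_jR_j(\tau_jz)\in\mathcal A_p$.

We study this quantity along the ray
$$z=-re^{i\theta},\qquad |\theta|<\frac\pi2,\qquad \delta=\frac\pi2-|\theta| .$$
Its geometric mean over the stiffness range $[r_1,r_2]$ is
$$G_\theta(R;r_1,r_2)=\exp\left(\frac1{\log(r_2/r_1)}\int_{r_1}^{r_2}\log|zR'(z)|\,\frac{dr}r\right).$$
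An upper bound on $G_\theta$ also bounds the smallest sensitivity in the range. Ref. 3 gives $G_\theta\le1/\sin\delta$, and Schwarz–Pick gives $G_\theta\le1/(2\sin\delta)$. For reference, a power law $|R'(z)|=|z|^{-1-\gamma}$ has $G_\theta(R;1,\kappa)=\kappa^{-\gamma/2}$.

## Continued Fraction Form of A-stable Stability Functions

Put $u=-2/z$, so that $\sigma:=\operatorname{Re}u=2\xi/|z|^2>0$. The Bessel polynomials [14] are defined by $Q_{-1}=Q_0=1$ and $Q_j=(2j-1)uQ_{j-1}+Q_{j-2}$. Explicitly,
$$Q_j(u)=\sum_{m=0}^j\frac{(j+m)!}{(j-m)!\,m!}\Big(\frac u2\Big)^m. \tag{1}$$
The polynomials $P_j(u)=(-1)^jQ_j(-u)$ obey the same recurrence. Define
$$\Lambda_k(z,\omega)=\frac{(1+\omega)P_k(u)+(1-\omega)P_{k-1}(u)}{(1+\omega)Q_k(u)+(1-\omega)Q_{k-1}(u)} .$$

With $S_j=\operatorname{Re}(Q_j\overline{Q_{j-1}})$, the recurrence gives
$$S_0=1,\qquad S_{j+1}=S_j+(2j+1)\sigma|Q_j|^2,\qquad P_jQ_{j-1}-P_{j-1}Q_j=2(-1)^j. \tag{2}$$
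Since $|Q_k+Q_{k-1}|^2-|Q_k-Q_{k-1}|^2=4S_k>0$, the denominator of $\Lambda_k$ does not vanish for $\operatorname{Re}u\ge0$ and $|\omega|\le1$. As a Möbius map in $\omega$, $\Lambda_k$ has determinant $\pm4$. It therefore sends the unit disk to a disk of radius $1/S_k$. Expanding at $u=0$ gives
$$\Lambda_k(z,\omega)=(-1)^k\omega+O(1/|z|)\qquad(z\to\infty), \tag{3}$$
uniformly for $|\omega|\le1$.

### Lemma 1 (Representation of A-stable Schemes)

Let $k\ge1$.

(a) Every $R\in\mathcal A_{2k-1}$ equals $\Lambda_k(z,g(z))$ for some $g$ that is analytic with $|g|\le1$ in the open left half-plane. If $R$ is rational of degree $n$, then $g$ is rational of degree $n-k$.

(b) Let $g$ be analytic with $|g|\le1$ on the closed left half-plane, and let $g(0)\ne-1$. Then $R=\Lambda_k(z,g(z))$ lies in $\mathcal A_{2k-1}$, and in $\mathcal A_{2k}$ if $g(0)=1$. If $g$ is rational, then $\deg R\le\deg g+k$.

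### Proof

Consider the relations
$$\psi_0=\frac{1-R}{1+R},\qquad \frac1{\psi_{j-1}}=(2j-1)u+\psi_j\quad(1\le j\le k),\qquad \psi_k=\frac{1-g}{1+g}. \tag{4}$$
By induction, $R=(P_j+P_{j-1}\psi_j)/(Q_j+Q_{j-1}\psi_j)$. Thus (4) is equivalent to $R=\Lambda_k(z,g)$.

Let $T_j$ be the functions $\psi_j$ belonging to $R=e^z$. Then $T_0=\tanh(1/u)$, and Lambert's continued fraction for $\tanh$ gives $T_j=-z/(4j+2)+O(z^3)$. For $m\ge2$,
$$\psi_{j-1}-T_{j-1}=O(z^m)\iff\psi_j-T_j=O(z^{m-2}). \tag{5}$$
Indeed, $\psi_j-T_j=(T_{j-1}-\psi_{j-1})/(T_{j-1}\psi_{j-1})$, and under either condition both factors in the denominator have a simple zero at $0$.

For (a), we start from $\psi_0-T_0=O(z^{2k})$. By (5), $1/\psi_{j-1}=(2j-1)u+O(1)$ as $z\to0$ for each $j\le k$. If $\operatorname{Re}\psi_{j-1}\ge0$, then $\operatorname{Re}\psi_{j-1}>0$ because $\psi_{j-1}$ is not constant. Julia–Wolff applied to $1/\psi_{j-1}$ then gives $\operatorname{Re}\psi_j\ge0$. Hence $|g|\le1$. In the rational case, each step removes the simple pole of $1/\psi_{j-1}$ at $z=0$ and changes no other pole, so it lowers the degree by one.

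For (b), the maximum principle gives $g\neq-1$ in the open half-plane, so $\psi_k$ is analytic there with $\operatorname{Re}\psi_k\ge0$. Reading (4) backward gives $\operatorname{Re}\psi_0>0$, so $|R|\le1$. The function $R$ is meromorphic near the closed half-plane, and this bound excludes poles on its boundary.

Next, $\psi_k-T_k$ is $O(1)$, and it is $O(z)$ if $g(0)=1$. The order follows from (5). Each backward step raises the degree by at most one. ∎

## Average Behavior of Derivatives of Bounded Analytic Functions

### Lemma 2 (Logarithmic Integral of the Derivative)

If $f$ is analytic and $|f|\le1$ in the strip $|\operatorname{Im}\zeta|<1$, then for all real $a<b$,
$$\int_a^b\log\big(e\,|f'(t)|\big)\,dt\le6 .$$

The factor $e$ cannot be increased, since the integrand vanishes identically for $f(\zeta)=e^{i\zeta-1}$.

### Proof

If $|f'|<1/e$ on $[a,b]$, there is nothing to prove. Otherwise, shrink $[a,b]$ to the smallest interval containing all of its points where $|f'|\ge1/e$. This does not decrease the integral, so we may assume
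$$|f'(a)|\ge1/e,\qquad|f'(b)|\ge1/e. \tag{6}$$
Then $f$ is not constant, so $U=-\log|f|\ge0$ and $\log|f'|$ are locally integrable on $\mathbb R$.

*Step 1: Comparison with a harmonic function.* For $\varepsilon>0$, put
$$W(t,\eta)=\frac12\log\frac{1+\varepsilon}{|f(t+i\eta)|^2+\varepsilon},\qquad U_\varepsilon(t)=W(t,0).$$
The function $W$ is smooth, bounded, nonnegative and superharmonic. Also $U_\varepsilon\uparrow U$ as $\varepsilon\downarrow0$.

Let $v$ be the bounded harmonic function on $0<\eta<1$ with $v(t,0)=0$ and $v(t,1)=U_\varepsilon(t)$:
$$v(t,\eta)=\int_{\mathbb R}\frac{\sin\pi\eta}{2(\cosh\pi s+\cos\pi\eta)}\,U_\varepsilon(t+s)\,ds. \tag{7}$$
By Cauchy's estimates, every derivative of $U_\varepsilon$ is bounded. The $t$-derivatives of $v$ are therefore bounded, and $v_{\eta\eta}=-v_{tt}$ shows that its other derivatives are bounded too. In particular, $\nabla v$ is bounded and continuous on the closed strip.

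The two functions $W(t,\pm(1-\eta))-v(t,\eta)$ are bounded and superharmonic on $0<\eta<1$, with nonnegative lower limits at the boundary. The minimum principle gives
$$v(t,\eta)\le W(t,\pm(1-\eta)). \tag{8}$$
Equality holds at $\eta=1$. Differentiating there, for both signs, gives $v_\eta(t,1)\ge|W_\eta(t,0)|$. Since also $v_t(t,1)=W_t(t,0)$,
$$|\nabla v(t,1)|\ge|\nabla W(t,0)|=\frac{|f(t)|\,|f'(t)|}{|f(t)|^2+\varepsilon}. \tag{9}$$
Moreover $v_\eta(t,0)\ge0$, because $v\ge0$. The bounded harmonic function $v_\eta$ is thus nonnegative on both boundary lines, and hence everywhere.

*Step 2: Moving the integral to the lower boundary.* The function $H=\varepsilon+v_\eta+iv_t$ is analytic in $t+i\eta$ and has real part at least $\varepsilon$. It is real on $\eta=0$. The maximum principle applied to $\arg H$ gives $|\arg H|\le\pi\eta/2$. By the Cauchy–Riemann equations for $\log H$,
$$\int_a^b\big(\log|H(t+i)|-\log H(t)\big)\,dt=\int_0^1\big(\arg H(a+i\eta)-\arg H(b+i\eta)\big)\,d\eta\le\frac\pi2 .$$

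From (7), $v_\eta(\cdot,0)=K*U_\varepsilon$, where $K(s)=\frac\pi4\operatorname{sech}^2(\pi s/2)$ has integral one. Hence
$$\log H(t)\le H(t)-1\le\varepsilon-1+(K*U)(t).$$
We combine these inequalities with (9) and $|H|\ge|\nabla v|$, and let $\varepsilon\downarrow0$. Monotone convergence and the identity $\log|f'|=\log|f'/f|-U$ give
$$\int_a^b\log(e|f'|)\,dt\le\frac\pi2+\int_a^b(K*U-U)\,dt. \tag{10}$$

*Step 3: The endpoint terms.* Values of $U$ inside $[a,b]$ make a nonpositive contribution to the last integral. A value at distance $s$ outside the interval has weight at most
$$\int_s^\infty K=\frac1{1+e^{\pi s}}\le\frac1{2\cosh\pi s}.$$
The last integral in (10) is therefore at most $J(a)+J(b)$, where
$$J(t)=\int_{\mathbb R}\frac{U(t+s)}{2\cosh\pi s}\,ds\le-\log\max_\pm|f(t\pm i/2)| .$$
This inequality is (8) at $\eta=1/2$ in the limit $\varepsilon\downarrow0$.

For $t\in\{a,b\}$, set $F(w)=f(t+\frac4\pi\operatorname{artanh}w)$ on the unit disk. By Schwarz's lemma,
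$$\tfrac12\big(F(w)-F(-w)\big)=w\,s(w^2)$$
with $s$ analytic and $|s|\le1$. By (6), $|s(0)|=|F'(0)|\ge4/(\pi e)$. The points $w=\pm i\rho$, with $\rho=\tan(\pi/8)=\sqrt2-1$, correspond to $t\pm i/2$. Schwarz–Pick gives
$$\max_\pm|f(t\pm i/2)|\ge\rho\Big(\frac4{\pi e}-\rho^2\Big)>0.12 .$$
Thus $J(a),J(b)<2.13$, and the right side of (10) is less than $\pi/2+4.26<6$. ∎

## Sharp Universal Bounds on the Decay of Stability Function Derivatives

### Theorem (Sharp Decay Rates for A-stable Schemes)

Let $p\ge1$ and $k=\lceil p/2\rceil$. In parts 1 and 2, fix a ray $z=-re^{i\theta}$ with $\delta=\pi/2-|\theta|>0$.

**1. Slowest decay.** For every $R\in\mathcal A_p$ and all $0<r_1<r_2$,
$$G_\theta(R;r_1,r_2)\le\frac1{e\delta}\exp\left(\frac{6\delta}{\log(r_2/r_1)}\right). \tag{11}$$
In particular, $\liminf_{r\to\infty}|zR'(z)|\le1/(e\delta)$. The constant $1/(e\delta)$ is optimal in both of the following senses.

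- Some $R\in\mathcal A_p$ satisfies $\lim_{r\to\infty}|zR'(z)|=1/(e\delta)$.
- For each $\varepsilon>0$ there is $r_1$ such that, for every $r_2>r_1$, some rational L-stable $R\in\mathcal A_p$ satisfies $|zR'(z)|\ge1/(e\delta)-\varepsilon$ on $[r_1,r_2]$.

**2. Rational schemes.** Let $n\ge k$ and $d=n-k$. There are constants $c_n,C_n>0$, depending only on $n$, such that for all $\kappa\ge e$,
$$c_n\,\kappa^{-1/(4d+2)}\le\sup_{R\in\mathcal A_{p,n}}G_\theta(R;1,\kappa)\le C_n\,\kappa^{-1/(4d+2)}. \tag{12}$$
The lower bound is achieved with real coefficients.

**3. Pointwise bound.** For $\operatorname{Re}z<0$, the quantity $M_p(z)=\sup_{R\in\mathcal A_p}|R'(z)|$ is given by
$$M_p(z)=\max_{|\omega|\le1}\left\{|\partial_z\Lambda_k(z,\omega)|+|\partial_\omega\Lambda_k(z,\omega)|\,\frac{1-|\omega|^2}{2\xi}\right\}. \tag{13}$$
For $p=1,2$, this equals $1/(2\xi)$ if $|z+1|\ge1$, and $4|z|^2/(|z|^2+2\xi)^2$ if $|z+1|\le1$. For every $p$ and every $R\in\mathcal A_p$,
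$$|R'(z)-e^z|\le\frac4\xi\exp\left(-\frac{2(k-1)^2\xi}{3|z|^2+8k\xi}\right). \tag{14}$$
Finally, if $z=-2k^2/\tau$ with $\tau$ fixed and $s=\operatorname{Re}\tau>0$, then
$$\lim_{p\to\infty}\xi M_p(z)=\begin{cases}\frac12(1+s^2)e^{-s},&s\le1,\\[2pt] s\,e^{-s},&s\ge1.\end{cases} \tag{15}$$

### Proof

#### Part 1: Slowest Decay

The function $f(\zeta)=R(-e^{i\theta+\delta\zeta})$ satisfies the hypotheses of Lemma 2. With $r=e^{\delta t}$ we have $f'(t)=\delta zR'(z)$. Hence
$$\int_{r_1}^{r_2}\log\big(e\delta\,|zR'(z)|\big)\frac{dr}r\le6\delta,$$
which is (11). Letting $r_2\to\infty$ gives the bound on the lower limit.

For optimality we may assume $\theta\ge0$, by conjugation. Put
$$g(z)=e^{-\pi/(2\delta)}(1-z)^{-i/\delta},\qquad R(z)=\Lambda_{k+1}(z,g(z)).$$
On the closed left half-plane, $g$ is analytic and
$$|g(z)|=\exp\frac{\arg(1-z)-\pi/2}{\delta}\le1 .$$
Since $g(0)>0$, Lemma 1(b) gives $R\in\mathcal A_{2k+1}\subset\mathcal A_p$.

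Along the ray, $|g|\to1/e$, and so $|zg'|=\delta^{-1}|g|\,|z|/|1-z|\to1/(e\delta)$. By (3) and Cauchy's estimate on a disk of radius $\xi/2$, we have $R'=(-1)^{k+1}g'+O(|z|^{-2})$ on the ray. Thus $|zR'(z)|\to1/(e\delta)$.

Choose $r_1$ so that $|zR'(z)|\ge1/(e\delta)-\varepsilon/2$ for $r\ge r_1$. Take finite Blaschke products $b_j\to g$, and put
$$g_j(z)=\frac{(1-1/j)\,b_j(z)}{1-z/j}.$$
Then $|g_j|<1$ and $g_j(\infty)=0$. By Lemma 1(b) and (3), the functions $\Lambda_{k+1}(z,g_j(z))$ are rational L-stable members of $\mathcal A_p$. Their derivatives converge to $R'$ uniformly on the segment $r_1\le r\le r_2$, which proves the last claim.

#### Part 2: Rational Schemes

Write $L=\log\kappa\ge1$. Below, $c$ and $C$ denote positive constants depending only on $n$.

*The choice of ray does not matter.* For any $a\ne0$ and any angle $\phi$,
$$\int_0^\infty\Big|\log|re^{i\phi}-a|-\log\max(r,|a|)\Big|\frac{dr}r\le2\int_0^1\frac{-\log(1-s)}s\,ds=\frac{\pi^2}3 .$$
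The rational function $zR'(z)$ has at most $4n$ finite nonzero zeros and poles. Factoring it shows that the integrals $\int_1^\kappa\log|zR'(z)|\,dr/r$ along any two rays in $\mathbb C$ differ by at most $8n\pi^2/3$. Since $L\ge1$, we may prove the upper bound on the negative real axis and the lower bound on the imaginary axis.

*Upper bound.* By Lemma 1(a), $R=\Lambda_k(z,g)$ with $\deg g\le d$. The function $\Lambda_k$ is smooth in $(u,\omega)$ on the compact set $0\le u\le2$, $|\omega|\le1$. Since $du/dz=2/z^2$,
$$r|R'(-r)|\le C\big(r^{-1}+r|g'(-r)|\big)\qquad(r\ge1). \tag{16}$$

If $g$ is constant, the last term vanishes. Otherwise, let $a_j$ be its poles, listed with multiplicity. There are at most $d$ of them, all in the open right half-plane. The maximum principle in that half-plane gives
$$|g(\zeta)|\le\prod_j\frac{|\zeta+\overline{a_j}|}{|\zeta-a_j|}\qquad(\operatorname{Re}\zeta\ge0).$$
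Hence $|g(\zeta)|\le3^d$ at every $\zeta\in\mathbb C$ for which no ratio $|\zeta|/|a_j|$ lies in $(1/2,2)$.

Let $\ell=\min_j\big|\log(r/|a_j|)\big|$. If $\ell\ge\log4$, we apply Cauchy's formula on the annulus with radii $\rho_-=2re^{-\ell}\le r/2$ and $\rho_+=re^\ell/2\ge2r$. It gives
$$r|g'(-r)|\le3^dr\left(\frac{\rho_+}{(\rho_+-r)^2}+\frac{\rho_-}{(r-\rho_-)^2}\right)\le16\cdot3^de^{-\ell}.$$
If $\ell<\log4$, the same final bound follows from Schwarz–Pick.

Let $\Delta(t)$ be the distance from $t$ to the set consisting of $0$ and the numbers $\log|a_j|$. Then (16) gives $r|R'(-r)|\le Ce^{-\Delta(\log r)}$. The set $\{t\in[0,L]:\Delta(t)\le s\}$ has measure at most $(2d+1)s$. Therefore
$$\int_0^L\Delta(t)\,dt\ge\int_0^{L/(2d+1)}\big(L-(2d+1)s\big)\,ds=\frac{L^2}{4d+2}. \tag{17}$$
This proves the upper bound in (12).

*Lower bound.* Take
$$X_j=\kappa^{2j/(2d+1)},\qquad g(z)=\prod_{j=1}^d\frac{X_j+z}{X_j-z},\qquad R=\Lambda_k(z,g).$$
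Since $g(0)=1$, Lemma 1(b) gives $R\in\mathcal A_{2k,n}\subset\mathcal A_{p,n}$, and $R$ has real coefficients. The poles $a_j=X_j$ give equality in (17). It therefore suffices to prove $r|R'(ir)|\ge ce^{-\Delta(\log r)}$ for $r\ge1$.

On the imaginary axis, the functions in (4) are purely imaginary away from their poles. We can thus write $(1-\psi_j(ir))/(1+\psi_j(ir))=e^{2i\alpha_j(r)}$ with $\alpha_j$ real and smooth. Then
$$\psi_j(ir)=-i\tan\alpha_j,\qquad R(ir)=e^{2i\alpha_0},\qquad\alpha_k=\sum_{j=1}^d\arctan(r/X_j).$$
With $m_j=4j-2$, relation (4) becomes $\cot\alpha_{j-1}=m_j/r-\tan\alpha_j$. Differentiating, away from finitely many points, gives
$$\alpha_{j-1}'=\frac{m_jr^{-2}+(1+\tan^2\alpha_j)\,\alpha_j'}{1+(m_j/r-\tan\alpha_j)^2}.$$
For $r\ge1$, the denominator is at most $2(1+m_j^2)(1+\tan^2\alpha_j)$. Starting from $\alpha_k'\ge0$, induction and continuity give
$$\alpha_0'\ge c\big(\alpha_k'+r^{-2}\cos^2\alpha_k\big),\qquad \alpha_k'=\sum_{j=1}^d\frac{X_j}{X_j^2+r^2}.$$

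If $d=0$ or $r\le X_1/d$, then $0\le\alpha_k\le1$. Otherwise $\alpha_k'\ge1/((d^2+1)r^2)$, because $X_1\ge1$. In both cases $\alpha_0'\ge c/r^2$. Consequently
$$r|R'(ir)|=2r\alpha_0'\ge c\left(\frac1r+\sum_{j=1}^d\frac{rX_j}{X_j^2+r^2}\right)\ge\frac c2\,e^{-\Delta(\log r)},$$
as required.

#### Part 3: Pointwise Bound

Lemma 1(a) gives $R'=\partial_z\Lambda_k+g'\,\partial_\omega\Lambda_k$. Schwarz–Pick then bounds $M_p(z)$ by the right side of (13).

Conversely, fix $z$ and $|\omega|<1$. Choose a Möbius map $g$ of the left half-plane onto the unit disk with $g(z)=\omega$. The argument of $g'(z)$ is free, and we choose it so that the moduli of the two terms of $R'(z)$ add. Put
$$\psi=\frac{1-g}{1+g},\qquad\psi_\varepsilon=\frac1{1/\psi+\varepsilon u},\qquad g_\varepsilon=\frac{1-\psi_\varepsilon}{1+\psi_\varepsilon}.$$
Since $\operatorname{Re}(1/\psi_\varepsilon)\ge\varepsilon\sigma$, the rational function $g_\varepsilon$ satisfies $|g_\varepsilon|\le1$ and $g_\varepsilon(0)=1$. Thus $\Lambda_k(\cdot,g_\varepsilon)\in\mathcal A_{2k}\subset\mathcal A_p$. As $\varepsilon\to0$, we have $g_\varepsilon\to g$ locally uniformly. Taking the supremum over $\omega$ proves (13).

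For $k=1$, write $\Lambda_1=1-2/(1+u+\psi)$ with $\psi=(1-\omega)/(1+\omega)$. Since $|du/dz|=\sigma/\xi$, the expression in braces in (13) equals
$$\frac{2(\sigma+\operatorname{Re}\psi)}{\xi\,|1+u+\psi|^2}.$$
Its maximum is $\xi^{-1}\max_{x\ge\sigma}2x/(1+x)^2$. The stated formula follows, because $\sigma\le1$ is equivalent to $|z+1|\ge1$.

To prove (14), note from (2) that $S_j$ is nondecreasing and that, for $j\ge1$,
$$S_{j+1}-S_{j-1}\ge(2j-1)\sigma\big(|Q_j|^2+|Q_{j-1}|^2\big)\ge(4j-2)\sigma S_j .$$
Hence $S_{j+1}S_j\ge(1+(4j-2)\sigma)S_jS_{j-1}$. Using $\log(1+x)\ge x/(1+x)$, we obtain
$$S_k\ge\prod_{j=1}^{k-1}\big(1+(4j-2)\sigma\big)^{1/2}\ge\exp\frac{(k-1)^2\sigma}{1+4k\sigma}.$$
By Lemma 1(a), $R(z)$ and $e^z$ lie in the same disk of radius $1/S_k$, so $|R(z)-e^z|\le2/S_k$. On the circle of radius $\xi/2$ about $z$, Harnack's inequality shows that the positive harmonic function $\sigma$ is at least $\sigma(z)/3$. Cauchy's estimate on that circle gives (14).

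Finally, let $u=\tau/k^2$. For $j\le k$, we have $(j+m)!/(j-m)!\le(2k^2)^m$. Dominated convergence in (1) shows that $Q_k$ and $Q_{k-1}$ tend to $e^{\tau/2}$ locally uniformly. Thus $(-1)^k\Lambda_k\to e^{-\tau}\omega$ locally uniformly in $(\tau,\omega)\in\mathbb C^2$, together with its derivatives. Since $\xi|d\tau/dz|=s$, formula (13) gives
$$\xi M_p(z)\to e^{-s}\max_{0\le x\le1}\Big(sx+\frac{1-x^2}2\Big),$$
which is (15). ∎

## Analytical Results for Coupled Systems and Practical Schemes

The proof of (11) uses only boundedness in a sector. It therefore applies to A($\alpha$)-stable schemes, with $\delta=\alpha-|\theta|>0$. It also applies to systems that cannot be diagonalized.

### Corollary (Linear Systems with Variable Steps)

Let $0<\delta\le\pi/2$. Let $A_j,B_j$ be square matrices such that, for every vector $v$, $\operatorname{Re}v^*A_jv\le0$ and $-v^*B_jv$ lies in the closed sector $|\arg\zeta|\le\pi/2-\delta$. For fixed $R_j\in\mathcal A_1$ and $h_j>0$, define
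$$y_j=R_j\big(h_j(A_j+\mu B_j)\big)\,y_{j-1},\qquad j=1,\dots,N.$$
For fixed unit vectors $y_0$ and $w$, let $F(\mu)=w^*y_N$. Then
$$\int_{\mu_1}^{\mu_2}\log\big(e\delta\,|\mu F'(\mu)|\big)\frac{d\mu}\mu\le6\delta\qquad(0<\mu_1<\mu_2).$$

For $\delta=\pi/2$, the level $2/(\pi e)$ is optimal even for one step of the trapezoid rule. That is, for all $\kappa>1$ and $\varepsilon>0$, some such system has $|\mu F'(\mu)|\ge2/(\pi e)-\varepsilon$ on an interval $[X,\kappa X]$.

### Proof

Von Neumann's inequality ([10], Sec. IV.11) states that $\|R(M)\|_2\le\sup_{\operatorname{Re}z\le0}|R(z)|$ whenever $\operatorname{Re}v^*Mv\le0$ for all $v$. It passes from rational functions to $\mathcal A_1$ by applying Carathéodory's theorem at $M-\varepsilon I$ and letting $\varepsilon\to0$.

The matrices $h_j(A_j+\mu B_j)$ satisfy this condition for $|\arg\mu|<\delta$. Hence $F$ is analytic and bounded by one in that sector, and Lemma 2 applies to $F(e^{\delta\zeta})$.

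For optimality, approximate $e^{-1}\mu^{2i/\pi}$ in the right half-plane by a finite Blaschke product $b$ with $|\mu b'(\mu)|>2/(\pi e)-\varepsilon$ on $[1,\kappa]$. We may assume $b(\infty)=1$. If this fails, we multiply $b$ by $(1-\mu/a)/(1+\mu/\bar a)$ with $\operatorname{Re}a>0$, choosing $\arg a$ to correct the value at infinity and taking $|a|$ large.

The function $\varphi(\mu)=(1-b(\mu/X))/(1+b(\mu/X))$ has positive real part, is imaginary on the imaginary axis, and vanishes at infinity. Its poles are therefore simple and imaginary, with positive residues:
$$\varphi(\mu)=\sum_j\frac{\beta_j^2}{\mu+is_j},\qquad \beta_j,s_j\in\mathbb R.$$
Take $h=2$, let $w=y_0$ be the first coordinate vector, and put
$$A=\begin{pmatrix}0&-\beta^T\\ \beta&-i\operatorname{diag}(s_j)\end{pmatrix},\qquad B=\begin{pmatrix}0&0\\0&-I\end{pmatrix}.$$
The trapezoid step is $2(I-A-\mu B)^{-1}-I$. A Schur complement gives
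$$F(\mu)=\frac2{1+\varphi(\mu+1)}-1=b\Big(\frac{\mu+1}X\Big).$$
The claim follows for large $X$. ∎

### Schemes with Real Coefficients

The scalar extremal function in Part 1 has complex coefficients. Real coefficients lose at most 12% in geometric mean. To see this, take $R=\Lambda_{k+1}(z,g)$ with
$$g(z)=\frac{\cos\big(\delta^{-1}\log(1-z)\big)}{\cosh(\pi/(2\delta))}.$$
Lemma 1(b) gives $R\in\mathcal A_p$. With $z=-e^\zeta$, estimate (3) gives, uniformly near the line $\operatorname{Im}\zeta=\theta$,
$$zR'(z)=\pm\frac{\sin(\zeta/\delta)}{\delta\cosh(\pi/(2\delta))}+O(e^{-\operatorname{Re}\zeta}).$$
By Hurwitz's theorem and the integrability of the logarithm, the integrals of $\log|zR'|$ over successive periods converge to that of the main term. The mean of $\log|\sin(\zeta/\delta)|$ on this line is $|\theta|/\delta-\log2$. Hence
$$\lim_{\kappa\to\infty}G_\theta(R;1,\kappa)=\frac1{e\delta\,(1+e^{-\pi/\delta})}>\frac{0.88}{e\delta}.$$

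### Rates for Common Classes of Schemes

Table 1 lists the rates given by the theorem. Each entry is the slowest mean decay in its class when the scheme may depend on $\kappa$. An individual member can decay faster.

| Degree $n$, order $p$ | Example member | Largest $G_\theta(R;1,\kappa)$ | Equivalent decay of $R'$ |
|---|---|---|---|
| $p=2n-1$ or $2n$ | Backward Euler, trapezoid, Radau IIA | $\asymp\kappa^{-1/2}$ | $\lvert z\rvert^{-2}$ |
| $n=2$, $p=2$ | TR-BDF2 | $\asymp\kappa^{-1/6}$ | $\lvert z\rvert^{-4/3}$ |
| $n=5$, $p=4$ | Five-stage SDIRK4 | $\asymp\kappa^{-1/14}$ | $\lvert z\rvert^{-8/7}$ |
| Any degree, fixed $p$ | Variable-step compositions | $\to1/(e\delta)$ | $1/(e\delta\lvert z\rvert)$ |

*Table 1. Slowest mean decay of parameter sensitivities over $1\le|z|\le\kappa$, as $\kappa\to\infty$.*

## Discussion

The rate $|z|^{-1}$ proposed in Ref. 3 does occur, at every order of accuracy, and its exact constant is $1/(e\delta)$. For real decay rates this is $2/(\pi e)\approx0.234$, compared with $1$ in Ref. 3 and $1/2$ from Schwarz–Pick. The same limit governs each output of a dissipative linear system, independently of its dimension and of the number and size of the steps.

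Degree and order act in opposite directions. Achieving order $p$ uses up $\lceil p/2\rceil$ of the available degree, and only the remainder can slow the mean decay. Equations (14) and (15) show that, in a fixed sector, a scheme of high order must follow the exponentially small exact sensitivity closely until $|z|$ is comparable to $p^2$. The extremal schemes sustain their gradients by departing from the exact flow, so a larger gradient need not be a more accurate one.

Two questions remain open. For scalar schemes with real coefficients on the negative real axis, our results place the best geometric mean between $0.206$ and $0.235$ without determining it. In addition, the proofs rely on analytic dependence on the stiffness parameter throughout a sector, so they do not cover general nonlinear vector fields.
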